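\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\renewcommand{\top}{\mathsf{T}}
\newcommand{\ctop}{\mathsf{H}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Nonsingular periodic systems of generalized Sylvester equations:
a short determinantal proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Ter\'an, Iannazzo, Poloni, and Robol characterized the unique solvability of periodic systems of generalized Sylvester equations with complex $n\times n$ coefficients, in which one occurrence of an unknown may be transposed or conjugate transposed. We give a short proof of their characterization, with no invertibility assumption on the coefficients. For generic coefficients, a system with a (conjugate) transpose $\star$ reduces to one equation $Z-\Omega Z^\star=E$ with $\Omega$ diagonal. This gives a formula for the determinant of the system, which extends to all coefficients by continuity. The system is never triangularized, and the periodic Schur decomposition is not needed.
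\end{abstract}

\section{Introduction}\label{sec:intro}

Whether the \emph{generalized Sylvester equation}
\[
AXB-CXD=E,
\]
with square coefficients, has a unique solution can be decided from the pencils $A-\lambda C$ and $D-\lambda B$: they must be regular and share no eigenvalue \cite{chu}. A criterion involving one pencil of twice the size is known \cite{di16} for the \emph{generalized $\star$-Sylvester equation}
\[
AXB-CX^\star D=E,
\]
where all matrices are $n\times n$ and $\star$ is the transpose $\top$ or the conjugate transpose $\ctop$.

These equations are the case $r=1$ of the \emph{periodic system}
\begin{equation}\label{eq:periodic}
\left\{
\begin{array}{rcll}
A_kX_kB_k-C_kX_{k+1}D_k&=&E_k,& k=1,\ldots,r-1,\\
A_rX_rB_r-C_rX_1^sD_r&=&E_r,
\end{array}
\right.
\end{equation}
in which all matrices belong to $\C^{n\times n}$ and $s\in\{1,\top,\ctop\}$. The system is called \emph{nonsingular} if it has exactly one solution for each choice of $E_1,\dots,E_r$.

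The case $s=1$ was studied by Byers and Rhee \cite{br}. De Ter\'an, Iannazzo, Poloni, and Robol \cite{dipr} showed that the nonsingularity of general coupled systems with $n\times n$ coefficients reduces to that of \eqref{eq:periodic}. Their main results describe the nonsingular systems \eqref{eq:periodic} by the eigenvalues of formal matrix products and, for $s=\star$, also by those of a matrix pencil. The later paper \cite{di25} corrects the pencil criterion of \cite{br} for $s=1$ and treats entrywise conjugation. It takes the formal product criterion of \cite{dipr} as its starting point.

The proof in \cite[\S\S6--7]{dipr}, which is the only one we know for $s=\star$ and arbitrary $r$, runs parallel to a numerical algorithm. The coefficients are triangularized by the periodic Schur decomposition \cite{bgv}. For $s=1,\top$, the $n^2r$ scalar unknowns are then ordered so that the system becomes block triangular, and its diagonal blocks, of orders $r$ and $2r$, are worked out. For $s=\ctop$, the system is shown to be nonsingular exactly when an auxiliary system of $2r$ equations with $s=1$ is.

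Our contribution is a proof that needs none of these steps. If the coefficients are invertible, one can eliminate $X_2,\dots,X_r$, as is customary for periodic equations, and arrive at a Stein equation $X-FX^sG=E$. If moreover $s=\star$ and $FG^\star$ is diagonalizable, one substitution turns this into $Z-\Omega Z^\star=E'$ with $\Omega$ diagonal. The difficulty lies in the remaining coefficients, since a criterion for nonsingularity does not pass to limits. An identity does, so we record the exact determinant of the generic system and take limits in that. Only standard facts on determinants and eigenvalues are used.

Several ingredients have precedents. For $s=1,\top$ and triangular coefficients, our determinant formula is the product of the block determinants found in \cite[\S6.2.2]{dipr}, so the novelty is in how it is obtained. A continuity argument is applied in \cite[Lemma~3]{dipr} to the determinant of a cyclic pencil; we apply one to the system itself. The eigenvalues of $X\mapsto FX^\top G$ were found by Lin and Chiang \cite{lc,chiang} through simultaneous triangularization. Describing periodic eigenvalue problems by block cyclic matrices is also standard (see, for instance, \cite{sv}).

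We write $X^1=X$ and $M^{-\star}=(M^\star)^{-1}$. For a scalar $z$ we have $z^\top=z$ and $z^\ctop=\overline z$, and we set $\infty^\star=\infty$, $1/\infty=0$, and $a/0=\infty$ for $a\ne0$. A square pencil $\cQ(\lambda)$ is \emph{regular} if $\det\cQ(\lambda)\not\equiv0$. Its spectrum $\Lambda(\cQ)$ then consists of the roots of this polynomial, together with $\infty$ if the degree is less than the order of $\cQ$.

Section~\ref{sec:prel} introduces formal products, and Section~\ref{sec:main} states the characterizations. We compute the determinant of the system in Section~\ref{sec:det} and deduce the characterizations in Section~\ref{sec:proofs}. Section~\ref{sec:conc} contains some closing comments.

\section{Eigenvalues of formal matrix products}\label{sec:prel}

For real or complex square matrices $M_k,N_k$ of a common size, let
\[
\cC(M_1,\dots,M_m;N_1,\dots,N_m):=
\begin{bmatrix}
M_1&-N_1\\
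&M_2&\ddots\\
&&\ddots&-N_{m-1}\\
-N_m&&&M_m
\end{bmatrix},
\]
to be read as $M_1-N_1$ when $m=1$.

\begin{lemma}\label{lem:cyclic}
If $M_1,\dots,M_m$ are invertible, then
\[
\det\cC(M_1,\dots,M_m;N_1,\dots,N_m)
=\det(M_1\cdots M_m)\,\det(I-M_1^{-1}N_1\cdots M_m^{-1}N_m).
\]
\end{lemma}
\begin{proof}
After factoring $M_k$ out of the $k$th block row, we may assume that every $M_k$ is $I$. For $k=2,\dots,m$, add $N_1\cdots N_{k-1}$ times the $k$th block row to the first. The first block row becomes $[\,I-N_1\cdots N_m,\ 0,\ \dots,\ 0\,]$, and deleting the first block row and column leaves a unit upper triangular matrix.
\end{proof}

A \emph{formal matrix product} is an expression
\begin{equation}\label{eq:formal}
\Pi=N_m^{-1}M_m\cdots N_1^{-1}M_1,\qquad M_k,N_k\in\C^{n\times n},
\end{equation}
in which any of the matrices may be singular. As in \cite[\S3]{dipr}, an alternating product that ends with an inverse is put in this form by moving its last factor to the front. Set
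\[
\chi_\Pi(t):=\det\cC(M_1,\dots,M_m;N_1,\dots,N_{m-1},tN_m).
\]
Only $n$ rows contain $t$, so $\chi_\Pi$ has degree at most $n$ and can be factored as
\begin{equation}\label{eq:pairs}
\chi_\Pi(t)=\prod_{i=1}^n(a_i-tc_i),\qquad a_i,c_i\in\C.
\end{equation}

\begin{definition}\label{def:eig}
Any $(a_1,c_1),\dots,(a_n,c_n)$ satisfying \eqref{eq:pairs} form a \emph{list of pairs} for $\Pi$. The product $\Pi$ is \emph{regular} if $\chi_\Pi\not\equiv0$, that is, if no pair is $(0,0)$. In that case its \emph{eigenvalues}, counted with multiplicity, are the ratios $\lambda_i=a_i/c_i\in\C\cup\{\infty\}$, and the set of these is $\Lambda(\Pi)$.
\end{definition}

The list of a regular product is unique up to reordering the pairs and multiplying them by scalars whose product is $1$, so the eigenvalues are well defined. If all $M_k,N_k$ are invertible, Lemma~\ref{lem:cyclic} gives $\chi_\Pi(t)=\det(M_1\cdots M_m)\det(I-t\Pi^{-1})$. The $\lambda_i$ are then the ordinary eigenvalues of the matrix $\Pi$, and the coefficients of $t^0$ and $t^n$ show that
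\begin{equation}\label{eq:ends}
a_1\cdots a_n=\det(M_1\cdots M_m),\qquad c_1\cdots c_n=\det(N_1\cdots N_m).
\end{equation}

\begin{remark}\label{rem:schur}
Definition~\ref{def:eig} agrees with the one in \cite{dipr}. There one takes a periodic Schur form, namely upper triangular matrices $T_k=Q_k^\ctop M_kZ_k$ and $R_k=Q_k^\ctop N_kZ_{k+1}$, with $Q_k,Z_k$ unitary and $Z_{m+1}=Z_1$. Regularity and eigenvalues are then defined as above from the pairs $\bigl(\prod_k(T_k)_{ii},\prod_k(R_k)_{ii}\bigr)$. Multiplying the cyclic matrix by $\diag(Q_k^\ctop)$ on the left and $\diag(Z_k)$ on the right shows that $\chi_\Pi(t)$ is a nonzero constant times
\[
\det\cC(T_1,\dots,T_m;R_1,\dots,R_{m-1},tR_m)
=\prod_{i=1}^n\Bigl(\prod_k(T_k)_{ii}-t\prod_k(R_k)_{ii}\Bigr).
\]
This equality follows from Lemma~\ref{lem:cyclic} for invertible triangular $T_k$, and by continuity for all triangular $T_k$. Schur forms play no further role in what follows.
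\end{remark}

\begin{lemma}\label{lem:limit}
Let $\Pi^{(\nu)}$ be a sequence of formal products \eqref{eq:formal} whose matrices $M_k,N_k$ converge to those of $\Pi$. Along a subsequence, there are lists of pairs for $\Pi^{(\nu)}$ that converge to a list of pairs for $\Pi$.
\end{lemma}
\begin{proof}
Write $\chi_{\Pi^{(\nu)}}=\gamma_\nu p_\nu$, where $\gamma_\nu\in\C$ and $p_\nu$ is a product of $n$ factors $a-tc$ with $|a|^2+|c|^2=1$. Along a subsequence these $n$ unit vectors converge, so $p_\nu$ tends to a nonzero polynomial. Since $\gamma_\nu p_\nu\to\chi_\Pi$, the scalars $\gamma_\nu$ converge too. Absorb $\gamma_\nu$ into the first pair.
\end{proof}

\section{Main results}\label{sec:main}

We attach to \eqref{eq:periodic} the formal products
\begin{gather*}
\Pi_1=C_r^{-1}A_r\cdots C_1^{-1}A_1,\qquad
\Pi_2=D_rB_r^{-1}\cdots D_1B_1^{-1},\\
\Pi_\star=D_r^{-\star}B_r^\star\cdots D_1^{-\star}B_1^\star\,C_r^{-1}A_r\cdots C_1^{-1}A_1.
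\end{gather*}
A subset of $\C\cup\{\infty\}$ is \emph{$\star$-reciprocal free} if it contains no $\lambda,\mu$, equal or distinct, with $\lambda=1/\mu^\star$.

The following are Theorems 5, 6, and 7 of \cite{dipr}. In all three, $n,r\ge1$ and $A_k,B_k,C_k,D_k\in\C^{n\times n}$ are arbitrary.

\begin{theorem}\label{thm:one}
For $s=1$, the system \eqref{eq:periodic} is nonsingular exactly when $\Pi_1$ and $\Pi_2$ are regular and $\Lambda(\Pi_1)\cap\Lambda(\Pi_2)=\emptyset$.
\end{theorem}

\begin{theorem}\label{thm:star}
For $s=\star$, the system \eqref{eq:periodic} is nonsingular exactly when $\Pi_\star$ is regular and the following holds:
\begin{itemize}
\item for $\star=\ctop$, the set $\Lambda(\Pi_\star)$ is $\ctop$-reciprocal free;
\item for $\star=\top$, the set $\Lambda(\Pi_\star)\setminus\{-1\}$ is $\top$-reciprocal free, and $-1$ is not a multiple eigenvalue of $\Pi_\star$.
\end{itemize}
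\end{theorem}

\begin{theorem}\label{thm:pencil}
Let $\mathfrak R_{2r}=\{\xi\in\C:\xi^{2r}=1\}$ and
\[
\cQ(\lambda)=
\begin{bmatrix}
\lambda A_1&C_1\\
&\ddots&\ddots\\
&&\lambda A_r&C_r\\
&&&\lambda B_1^\star&D_1^\star\\
&&&&\ddots&\ddots\\
&&&&&\lambda B_{r-1}^\star&D_{r-1}^\star\\
-D_r^\star&&&&&&\lambda B_r^\star
\end{bmatrix}.
\]
For $s=\star$, the system \eqref{eq:periodic} is nonsingular exactly when $\cQ$ is regular and the following holds:
\begin{itemize}
\item for $\star=\ctop$, the set $\Lambda(\cQ)$ is $\ctop$-reciprocal free;
\item for $\star=\top$, the set $\Lambda(\cQ)\setminus\mathfrak R_{2r}$ is $\top$-reciprocal free, and no element of $\mathfrak R_{2r}$ is a multiple eigenvalue of $\cQ$.
\end{itemize}
\end{theorem}

Our strategy is to factor the determinant of the system and read these conditions off the factors.

\section{The determinant of a periodic system}\label{sec:det}

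Let $\cL$ be the operator on $(\C^{n\times n})^r$ that sends $(X_1,\dots,X_r)$ to the left-hand sides of \eqref{eq:periodic}. We regard it as linear over $\C$ if $s=1,\top$ and over $\R$ if $s=\ctop$, and we take determinants of operators over that field. Thus \eqref{eq:periodic} is nonsingular if and only if $\det\cL\ne0$. Recall that a complex linear operator with determinant $d$ has determinant $|d|^2$ over $\R$.

\begin{proposition}\label{prop:det}
If $s=1$, let $(a_i,c_i)$ and $(d_j,b_j)$ be lists of pairs for $\Pi_1$ and $\Pi_2$, respectively. If $s=\star$, let $(a_i,c_i)$ be a list of pairs for $\Pi_\star$. Then, with $i,j$ ranging over $1,\dots,n$,
\begin{equation}\label{eq:det}
\det\cL=
\begin{cases}
\displaystyle\prod_{i,j}(a_ib_j-c_id_j),& s=1,\\[3ex]
\displaystyle\prod_i(a_i-c_i)\prod_{i<j}(a_ia_j-c_ic_j),& s=\top,\\[3ex]
\displaystyle\prod_{i,j}(a_i\overline a_j-c_i\overline c_j),& s=\ctop.
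\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to generic coefficients.}
The right-hand side of \eqref{eq:det} does not depend on the lists chosen. Indeed, it vanishes if some pair is $(0,0)$, and it is unchanged when a list is reordered or rescaled by scalars with product $1$. Since $\det\cL$ is continuous in the coefficients, Lemma~\ref{lem:limit} shows that it suffices to prove \eqref{eq:det} on a dense set of coefficients.

We therefore assume that all $A_k,B_k,C_k,D_k$ are invertible and, if $s=\star$, that $\Pi_\star$ is diagonalizable. Such coefficients are dense: with the other coefficients fixed and invertible, $C_1\mapsto\Pi_\star$ is a homeomorphism of the set of invertible matrices, in which the diagonalizable ones are dense.

\medskip
\emph{Step 2: reduction to one equation.}
The operator $\cL$ has the cyclic form of Lemma~\ref{lem:cyclic}. Here $M_k$ is the operator $X\mapsto A_kXB_k$, with complex matrix $B_k^\top\otimes A_k$, and $N_k$ is $X\mapsto C_kXD_k$, with $X^s$ in place of $X$ when $k=r$. Put
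\[
F=A_1^{-1}C_1\cdots A_r^{-1}C_r,\qquad
G=D_rB_r^{-1}\cdots D_1B_1^{-1},\qquad
\delta=\prod_{k=1}^r(\det A_k\det B_k)^n,
\]
and let $\cS(X)=X-FX^sG$. The lemma gives
\begin{equation}\label{eq:stein}
\det\cL=\delta\det\cS\quad(s=1,\top),\qquad
\det\cL=|\delta|^2\det\cS\quad(s=\ctop).
\end{equation}

If $s=1$, then $\cS$ has matrix $I-G^\top\otimes F$, where $F=\Pi_1^{-1}$ and $G=\Pi_2$. Its eigenvalues are therefore $1-c_id_j/(a_ib_j)$. By \eqref{eq:ends} we have $\delta=\prod_{i,j}a_ib_j$, and \eqref{eq:det} follows.

\medskip
\emph{Step 3: reduction to a diagonal coefficient.}
If $s=\star$, then $FG^\star=\Pi_\star^{-1}$. Hence $FG^\star U=U\Omega$ for some invertible $U$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$ and $\omega_i=c_i/a_i$. For every $Z\in\C^{n\times n}$,
\begin{equation}\label{eq:key}
\cS(UZU^\star G)=UZU^\star G-FG^\star UZ^\star U^\star G=U\,(Z-\Omega Z^\star)\,U^\star G.
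\end{equation}
So $\cS$ is similar to $Z\mapsto Z-\Omega Z^\star$. The latter operator acts separately on each diagonal entry and on each pair of entries in positions $(i,j)$ and $(j,i)$, with $i<j$:
\[
z_{ii}\mapsto z_{ii}-\omega_iz_{ii}^\star,\qquad
\begin{bmatrix}z_{ij}\\ z_{ji}^\star\end{bmatrix}\mapsto
\begin{bmatrix}1&-\omega_i\\-\omega_j^\star&1\end{bmatrix}
\begin{bmatrix}z_{ij}\\ z_{ji}^\star\end{bmatrix}.
\]
For $\star=\top$, these maps have determinants $1-\omega_i$ and $1-\omega_i\omega_j$. For $\star=\ctop$, they have real determinants $1-|\omega_i|^2$ and $|1-\omega_i\overline\omega_j|^2$. By \eqref{eq:ends}, $a_1\cdots a_n=\prod_k\det A_k\det B_k^\star$, so \eqref{eq:stein} becomes
\[
\det\cL=(a_1\cdots a_n)^n\prod_i(1-\omega_i)\prod_{i<j}(1-\omega_i\omega_j)
\quad\text{or}\quad
\det\cL=|a_1\cdots a_n|^{2n}\prod_{i,j}(1-\omega_i\overline\omega_j),
\]
respectively. Substituting $\omega_i=c_i/a_i$ gives \eqref{eq:det}.
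\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:star}]
If a formal product in the statement is not regular, one of its pairs is $(0,0)$, and $\det\cL=0$ by \eqref{eq:det}. Otherwise, let $\lambda_i=a_i/c_i$ and, for $s=1$, let $\mu_j=d_j/b_j$. Two nonzero vectors of $\C^2$ are proportional exactly when they have the same ratio in $\C\cup\{\infty\}$. Hence the factors in \eqref{eq:det} vanish as follows:
\[
a_ib_j=c_id_j\iff\lambda_i=\mu_j,\qquad
a_ia_j^\star=c_ic_j^\star\iff\lambda_i=1/\lambda_j^\star,\qquad
a_i=c_i\iff\lambda_i=1.
\]
This settles $s=1$ and $s=\ctop$.

For $s=\top$, we find that $\det\cL\neq0$ if and only if no $\lambda_i$ equals $1$ and $\lambda_i\ne1/\lambda_j$ for $i\neq j$. The only points equal to their own reciprocals are $\pm1$. So the condition says that $\lambda_i=1/\lambda_j$ can hold only when $i=j$ and $\lambda_i=-1$, which is the condition in Theorem~\ref{thm:star}.
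\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
Write $\Pi_\star$ in the form \eqref{eq:formal}, with $m=2r$. Then
\[
\cQ(\lambda)=\cC(\lambda M_1,\dots,\lambda M_{2r};-N_1,\dots,-N_{2r-1},N_{2r}).
\]
For $\lambda\ne0$ we get
\[
\det\cQ(\lambda)=\lambda^{2rn}\chi_{\Pi_\star}(-\lambda^{-2r})=\prod_{i=1}^n(a_i\lambda^{2r}+c_i),
\]
where the first equality holds by Lemma~\ref{lem:cyclic} for invertible $M_k$, and by continuity for all $M_k$. Thus $\cQ$ is regular if and only if $\Pi_\star$ is. In that case $\Lambda(\cQ)=\varphi^{-1}(\Lambda(\Pi_\star))$, where $\varphi(\xi)=-\xi^{-2r}$, $\varphi(0)=\infty$, and $\varphi(\infty)=0$.

The map $\varphi$ sends $\C\cup\{\infty\}$ onto itself and commutes with $\xi\mapsto1/\xi^\star$. Therefore a set is $\star$-reciprocal free if and only if its preimage under $\varphi$ is. Finally, $\varphi^{-1}(-1)=\mathfrak R_{2r}$, and the multiplicity of each $\xi\in\mathfrak R_{2r}$ as a root of $\det\cQ$ is the number of indices $i$ with $a_i/c_i=-1$. The conditions of Theorems~\ref{thm:star} and~\ref{thm:pencil} are thus equivalent.
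\end{proof}

\section{Conclusions}\label{sec:conc}

The nonsingularity criteria of \cite{dipr} for periodic systems with complex $n\times n$ coefficients follow from a block elimination, the substitution \eqref{eq:key}, and a passage to the limit. The transpose and the conjugate transpose are handled by the same computation. It also locates the exceptional eigenvalue $-1$: on a diagonal entry, the map $z\mapsto z-\omega\overline z$ is singular whenever $|\omega|=1$, whereas $z\mapsto z-\omega z$ is singular only for $\omega=1$.

Our argument inverts the coefficients and diagonalizes their product, so it is not meant as a numerical method. To compute the solution, one should still use the periodic Schur algorithm of \cite[\S8]{dipr}.

\end{document}
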